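# A Short Proof of the Volume Bound for Bayesian Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Herbrich, Graepel and Campbell bounded the generalisation error of a majority vote over any subset of *version space* in terms of the prior volume of that subset. Their proof invokes a PAC-Bayesian theorem of McAllester, and the shorter proofs now available pass through relative entropy and a change of measure. We give a self-contained proof consisting of one expectation and one chain of inequalities. Besides Fubini's theorem and Markov's inequality it uses only $1+u\le e^u$, and it has no parameter to tune. It yields the theorem in full, without the additive term $2\ln\ell+1$. We also obtain a short derivation of the associated margin bound, and show that the leading constant 2 of the volume bound cannot be lowered.

## 1 Introduction

A Bayesian classifier labels a test point by a vote among hypotheses that fit the training data, each weighted by its prior probability. The main result of Herbrich, Graepel and Campbell [10, Theorem 3] says that such a vote generalises well whenever the voters have enough prior volume. Fix any prior and any data distribution. With probability at least $1-\epsilon$ over a sample of size $\ell$, every measurable set $\mathcal Q$ of consistent hypotheses has a vote $f_{\mathcal Q}$ whose generalisation error satisfies

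$$
R(f_{\mathcal Q})\le\frac{2}{\ell}\left(\ln\frac{1}{\operatorname{vol}(\mathcal Q)}+\ln\frac1\epsilon+2\ln\ell+1\right). \tag{1}
$$

The difficulty is that $\mathcal Q$, and hence its volume, may be chosen after the sample has been seen.

We handle all sets $\mathcal Q$ at once by giving each hypothesis $f$ the weight $e^{\ell R(f)}$. This weight is at most the reciprocal of the probability that $f$ is consistent, so the expected total weight of version space is at most one. A set of large volume whose vote is often wrong would be too heavy to fit inside it. The argument is a pared-down form of the exponential moment method [5, 6, 14]. Our contribution is the shorter proof, since the inequality it gives can also be deduced from the work of Catoni [5].

Section 2 reviews the existing routes to Equation (1). Section 3 contains the complete new proof, followed by an application to Support Vector Machines and a result on the optimality of the constant. These two supplements are proved in the appendix, and the main proof does not depend on them.

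Throughout, $\mathcal H$ is a space of real-valued functions on an input space $\mathcal X$, and $P_{\mathcal H}$ is a probability measure on $\mathcal H$ fixed before the data are drawn. We write $\operatorname{vol}(\mathcal Q)=P_{\mathcal H}(\mathcal Q)$. The sample $S$ consists of $\ell\ge1$ independent draws $(\mathbf x_i,y_i)$ from a distribution $P_{\mathcal D}$ on $\mathcal X\times\{-1,+1\}$. The only regularity assumption is that $(f,\mathbf x)\mapsto f(\mathbf x)$ is jointly measurable.

## 2 Approaches to Proving the Volume Bound

The known proofs first bound the average error of the voters and then use the observation of [10] that the vote errs at most twice as often. They differ in how the average is bounded. Nothing in this section is used in our proofs.

### 2.1 Quantifier Reversal

In [10] the bound on the average is quoted from McAllester [12]. He starts from a confidence statement for each single hypothesis. A *quantifier reversal lemma* turns it into a statement about most hypotheses, valid at all volume scales simultaneously. Two auxiliary parameters are then chosen and the exceptional hypotheses are accounted for, which produces the term $2\ln\ell+1$. A related device is *Occam's hammer* [3], which uses a second prior over the possible volumes.

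### 2.2 Change of Measure

Later proofs compare posterior and prior through the Kullback–Leibler divergence [5, 8, 13, 14]. The shortest we know is the argument of Catoni and Zhang as presented by van Erven [6, Lemma 6] (see also [5, Section 1.1]). For the 0–1 loss and a fixed $\eta>0$, it shows that with probability at least $1-\epsilon$ all posteriors $\rho$ satisfy

$$
\int-\ln\!\big(1-(1-e^{-\eta})R(f)\big)\,d\rho\;\le\;\eta\int R_{\rm emp}(f)\,d\rho+\frac{\mathrm{KL}(\rho\,\|\,P_{\mathcal H})+\ln\frac1\epsilon}{\ell}, \tag{2}
$$

where $R_{\rm emp}$ is the training error. Its proof combines the Laplace transform of $R_{\rm emp}$, Fubini's theorem, a change of measure, and the inequalities of Jensen and Markov.

To reach Equation (1), one takes for $\rho$ the prior conditioned on $\mathcal Q$, evaluates the divergence, linearises the logarithm, and chooses $\eta$. Letting $\eta\to\infty$ removes the term $2\ln\ell+1$. The role of this limit at zero training error is discussed in [7, Theorem 4].

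## 3 A Direct Bound on the Generalisation Error

Our proof borrows three ideas. The estimate $(1-R)^\ell\le e^{-\ell R}$ is the one behind Occam's razor [4]. Applying Markov's inequality to a single integral over the prior is common to the proofs of Section 2.2. The factor two is the argument of [10], which we reprove. We first fix the terminology.

**Definition 1.** A function $f$ *errs* at $(\mathbf x,y)$ if $yf(\mathbf x)\le0$. Its *generalisation error* $R(f)$ is the $P_{\mathcal D}$-probability that it errs. The *version space* $\mathcal V(S)$ consists of those $f\in\mathcal H$ that err at no example of $S$.

Ties count as errors, so our upper bounds hold under every convention for $\operatorname{sign}(0)$.

**Definition 2.** For a measurable set $\mathcal Q\subseteq\mathcal H$ of positive volume, the *Bayesian classifier* over $\mathcal Q$ predicts the sign of

$$
f_{\mathcal Q}(\mathbf x)=\frac1{\operatorname{vol}(\mathcal Q)}\int_{\mathcal Q}\operatorname{sign}(f(\mathbf x))\,dP_{\mathcal H}(f).
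$$

A set of volume zero defines no posterior, and Equation (1) is vacuous for it. The following theorem therefore contains Theorem 3 of [10].

**Theorem 1.** *Let $P_{\mathcal H}$ and $P_{\mathcal D}$ be arbitrary and let $0<\epsilon\le1$. With probability at least $1-\epsilon$ over $S$, all measurable $\mathcal Q\subseteq\mathcal V(S)$ of positive volume satisfy*

$$
R(f_{\mathcal Q})\le\frac2\ell\left(\ln\frac1{\operatorname{vol}(\mathcal Q)}+\ln\frac1\epsilon\right).
$$

*Proof.* A fixed $f$ belongs to $\mathcal V(S)$ with probability $(1-R(f))^\ell\le e^{-\ell R(f)}$. By Fubini's theorem, the weight

$$
W(S)=\int_{\mathcal V(S)}e^{\ell R(f)}\,dP_{\mathcal H}
$$

therefore has expectation at most one. By Markov's inequality, $\epsilon W(S)\le1$ with probability at least $1-\epsilon$.

Fix such a sample and any $\mathcal Q\subseteq\mathcal V(S)$ of volume $v>0$, and put $t=\ln\frac1{\epsilon v}$. Then

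$$
\frac\ell2R(f_{\mathcal Q})
\;\overset{\rm(a)}{\le}\;\frac1v\int_{\mathcal Q}\ell R(f)\,dP_{\mathcal H}
\;\overset{\rm(b)}{\le}\;t-1+\frac1v\int_{\mathcal Q}e^{\ell R(f)-t}\,dP_{\mathcal H}
\;\overset{\rm(c)}{\le}\;t-1+\epsilon W(S)\;\le\;t. \tag{3}
$$

For (a), let $p$ be the fraction of $\mathcal Q$, by volume, that errs at $(\mathbf x,y)$. Since $yf_{\mathcal Q}(\mathbf x)\ge1-2p$, the indicator that $f_{\mathcal Q}$ errs there is at most $2p$, and we integrate over $(\mathbf x,y)$. Step (b) is $1+u\le e^u$ at $u=\ell R(f)-t$. Step (c) holds because $e^{-t}/v=\epsilon$ and $\mathcal Q\subseteq\mathcal V(S)$. ∎

The event $\epsilon W(S)\le1$ does not involve $\mathcal Q$, which is why the bound holds for all subsets simultaneously. The labels may be noisy, and $\mathcal H$ need not contain a perfect classifier.

Table 1 compares this proof with the shortest earlier route. Two steps are shared, two become elementary, and one disappears. The saving has two sources. Only the event of zero training error matters, and its probability is explicit, so no Laplace transform is needed. The posterior is a restriction of the prior, so passing from one to the other only requires enlarging a domain of integration. All that remains of the convex duality behind Equation (2) is the tangent line in step (b).

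| Step | Route through Equation (2) | Proof of Theorem 1 |
|---|---|---|
| One hypothesis | Laplace transform of the training error, evaluated and then linearised | $(1-R)^\ell\le e^{-\ell R}$ |
| One good event | Fubini and Markov | the same |
| From prior to posterior | change of measure, Jensen's inequality, evaluation of the divergence | $1+u\le e^u$ and $\mathcal Q\subseteq\mathcal V(S)$ |
| Free parameter | $\eta$ is tuned or sent to infinity | none |
| From average to vote | factor two | the same |

Table 1: The steps in two complete proofs of Equation (1).

### 3.1 Application to Support Vector Machines

The chain (3) uses only one property of $f_{\mathcal Q}$: wherever it errs, at least half of $\mathcal Q$ errs. On the same event, the bound therefore holds for every classifier with this property. A hyperplane has the property with respect to a spherical cap around its weight vector, which gives the following result (see Appendix A.1).

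**Corollary 1.** *Let the inputs lie on the unit sphere of $\mathbb R^n$. With probability at least $1-\epsilon$, every unit vector $\mathbf w$ with margin $\gamma=\min_i y_i\langle\mathbf w,\mathbf x_i\rangle>0$ satisfies*

$$
R(\langle\mathbf w,\cdot\rangle)\le\frac2\ell\left(n\ln\Big(1+\frac1\gamma\Big)+\ln\frac1\epsilon\right).
$$

Since $\gamma\le1$, the complexity term is at most half of the term $n\ln(4/\gamma^2)$ in [10, Corollary 2]. A comparison of two balls replaces the polar coordinates and binomial series of Lemmata 1–3 of that paper. For a refinement of those calculations see [9], and for margin bounds free of the dimension see [11].

### 3.2 Optimality of the Constant

One may ask whether a longer argument, avoiding step (a), could give a smaller leading constant. The next result shows that it could not (see Appendix A.2).

**Theorem 2.** *Let $0\le c<2$ and $C\ge0$. There is a sequence of learning problems with $\ell\to\infty$ in which, with probability tending to one, some $\mathcal Q\subseteq\mathcal V(S)$ satisfies*

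$$
R(f_{\mathcal Q})>\frac1\ell\left(c\ln\frac1{\operatorname{vol}(\mathcal Q)}+C\ln\ell\right).
$$

*In each problem $\mathcal H$ is finite and contains a classifier with zero error, and the prior is uniform.*

For fixed $\epsilon$, the terms of Equation (1) that do not involve the volume are absorbed by $C\ln\ell$ for a suitable $C$. Hence the coefficient of $\ln(1/\operatorname{vol}(\mathcal Q))$ is optimal both there and in Theorem 1.

## 4 Discussion and Conclusion

The volume bound follows from one fact about the sample: version space, weighted by $e^{\ell R(f)}$, has expected mass at most one. The rest is the deterministic chain (3). This gives the main theorem of [10] with smaller lower-order terms and with the optimal leading constant.

The simplification relies on the two assumptions of that theorem, namely that all voters are consistent and that the posterior is a restriction of the prior. For general posteriors with training errors, the divergence and the parameter $\eta$ in Equation (2) serve a purpose, and our argument does not replace them.

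## A Proofs of the Supplementary Results

### A.1 From Margins to Volumes

The use of a symmetric region around $\mathbf w$ follows [10]. Estimating a cap by comparing its cone with a ball is a standard device of convex geometry (see e.g. [2, Lecture 2]).

*Proof of Corollary 1.* Identify $\mathcal H$ with the unit sphere and take the uniform prior. Given $\mathbf w$ with margin $\gamma\in(0,1]$, let $B$ be the open ball in $\mathbb R^n$ with centre $\mathbf w$ and radius $\gamma$. By the Cauchy–Schwarz inequality, every $\mathbf u\in B$ satisfies $\langle\mathbf u,\mathbf w\rangle>0$ and $y_i\langle\mathbf u,\mathbf x_i\rangle>0$ for all $i$. Hence

$$
\mathcal Q=\{\mathbf u/\|\mathbf u\|:\mathbf u\in B\}\subseteq\mathcal V(S).
$$

The volume of $\mathcal Q$ is the fraction of the unit ball consisting of points whose direction lies in $\mathcal Q$. These points include the ball $B/(1+\gamma)$, so

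$$
\operatorname{vol}(\mathcal Q)\ge\left(\frac\gamma{1+\gamma}\right)^n.
$$

The orthogonal map $\mathbf u\mapsto\mathbf u'=2\langle\mathbf u,\mathbf w\rangle\mathbf w-\mathbf u$ fixes $\mathbf w$, and thus preserves $\mathcal Q$ and the prior. If $\mathbf w$ errs at $(\mathbf x,y)$, then every $\mathbf u\in\mathcal Q$ satisfies

$$
y\langle\mathbf u,\mathbf x\rangle+y\langle\mathbf u',\mathbf x\rangle=2\langle\mathbf u,\mathbf w\rangle\,y\langle\mathbf w,\mathbf x\rangle\le0,
$$

so at least one of $\mathbf u$ and $\mathbf u'$ errs. Thus at least half of $\mathcal Q$ errs wherever $\mathbf w$ does. On the event $\epsilon W(S)\le1$, the chain (3) therefore holds with $\langle\mathbf w,\cdot\rangle$ in place of $f_{\mathcal Q}$. Inserting the volume estimate finishes the proof. ∎

### A.2 A Vote that Nearly Doubles the Error

We adapt the coupon collector construction familiar from lower bounds for consistent learners (see e.g. [1]).

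*Proof of Theorem 2.* Choose an integer $k\ge2$ with $2k-3>ck+C$. Let the input be uniform on $\{1,\dots,m\}$ and let every label be $+1$. Let $\mathcal H$ consist of the $\pm1$-valued functions that equal $-1$ at no more than $k$ points, so that $|\mathcal H|\le(m+1)^k$. Take the uniform prior and $\ell=\lfloor(1-1/k)\,m\ln m\rfloor$, and let $m\to\infty$.

The number $N$ of points missing from the sample has mean

$$
\mathbf E N=m(1-1/m)^\ell=(1+o(1))\,m^{1/k}.
$$

Since $(1-2/m)^\ell\le(1-1/m)^{2\ell}$, the events that two distinct points are missing have nonpositive covariance, and so $\operatorname{Var}N\le\mathbf EN$. By Chebyshev's inequality, $N\ge2k-1$ with probability tending to one.

In that case choose a set $U$ of $2k-1$ missing points. Let $\mathcal Q$ consist of the functions that equal $-1$ at exactly $k$ points, all of them in $U$. Then $\mathcal Q\subseteq\mathcal V(S)$. At each point of $U$ a fraction $k/(2k-1)>1/2$ of $\mathcal Q$ errs, so $R(f_{\mathcal Q})=(2k-1)/m$ and

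$$
\frac{\ell R(f_{\mathcal Q})}{\ln m}\longrightarrow(2k-1)\Big(1-\frac1k\Big)>2k-3.
$$

On the other hand, $\operatorname{vol}(\mathcal Q)\ge(m+1)^{-k}$ gives

$$
\frac{c\ln(1/\operatorname{vol}(\mathcal Q))+C\ln\ell}{\ln m}\le ck+C+o(1).
$$

The claim follows from the choice of $k$. ∎
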